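# High-Confidence Estimation of Frequency Moments with Few Counter Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider estimating the frequency moment $F_k$, $k>2$, of a stream of insertions and deletions, to within $1\pm\epsilon$ and with failure probability $\delta$. Put $K=\epsilon^{-2}\ln(1/\delta)$ and $r=\log_n(1/\delta)$. The best known space bound, due to Ganguly and Woodruff, is $O(n^{1-2/k}(K+K^{2/k}\log n))$ words. Their algorithm changes on the order of $\log(1/\delta)$ counters or more per update.

For $\delta\le 1/n$ and $K\le n^c$, where $c>0$ is a small constant, we obtain the same space with worst-case update time $O(\sqrt r)$. More generally, update time $O(s)$ costs $O(n^{1-2/k}Kr/s^2)$ additional words. Thus the update time can be constant even when $\delta=2^{-n^{\Omega(1)}}$. The algorithm uses a small table that is independent of the stream and is found by exhaustive search. We also prove that the additional term is necessary for real linear sketches with nearly orthogonal rows and $s\le c'\sqrt r$ nonzero entries per column, where $c'$ is a small constant.

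## 1 Introduction

A stream consists of updates $(l,v)$, each of which adds the integer $v$ to the frequency $f_l$ of an item $l\in[N]$. Frequencies may be negative. For a fixed real $k>2$, we wish to estimate $F_k=\sum_l|f_l|^k$. We are given a bound $n$ on the number of nonzero frequencies at the time of the query. We assume that $N$ and $\sum|v|$ are at most $n^{c_0}$ for a constant $c_0$, and that words have $\Theta(\log n)$ bits.

The problem goes back to Alon, Matias and Szegedy [1]. Ganguly [10] handled deletions for integral $k$ with a hash table of sketches, using space $\tilde O(n^{1-1/(k-1)})$ and update time $\tilde O(1)$ at confidence $2/3$. Indyk and Woodruff [15] reached the optimal exponent $1-2/k$. After further work [3, 11], Ganguly and Woodruff [12] obtained
$$D=O\big(n^{1-2/k}(K+K^{2/k}\log n)\big),\qquad K=\epsilon^{-2}\ln(1/\delta),$$
words for accuracy $\epsilon$ and failure probability $\delta$. Kacham, Pagh, Thorup and Woodruff [17], building on [2], obtained constant update time for a constant-factor approximation at constant confidence.

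These methods gain confidence by adding independent hash tables, and that approach has a limit. Suppose that the columns of a sketch matrix with polynomially many rows are pairwise independent and identically distributed, each with $s$ nonzero entries of $O(\log n)$ bits. Two given columns then coincide with probability $n^{-O(s)}$, in which case $e_1-e_2$ is confused with $0$. Hence $s=\Omega(r)$, where $r=\log_n(1/\delta)$.

We go below this limit. For $\delta\le1/n$, $K\le n^c$ and any $s\ge1$, our algorithm has worst-case update time $O(s)$ and space $O(D+n^{1-2/k}Kr/s^2)$. It compares with the earlier algorithms as follows.

1. *Same space, faster updates.* With $s=\lceil\sqrt r\,\rceil$ the space is that of [12]. The update time falls from $\Omega(r\log n)$ to $O(\sqrt r)$.
2. *Constant update time.* With $s=1$ the update time does not depend on $n$, $\epsilon$ or $\delta$. For constant $\epsilon$ and $\delta=2^{-\mathrm{polylog}(n)}$, the space remains $\tilde O(n^{1-2/k})$.
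3. *Collisions are decoded.* Items that share a bucket are separated by a fixed expander and recovered by a convex program. The price is a precomputed table, for which we have no efficient construction.

For $\delta>1/n$ the algorithm can be run with $\delta=1/n$. In that range we do not claim to match the space of [11, 12].

**Lower bounds.** Following [4, 18], it is shown in [12] that linear sketches need dimension
$$\Omega\big(n^{1-2/k}(K+\epsilon^{-2/k}\log^{2/k}(1/\delta)\log n)\big)$$
when $\epsilon$ and $\delta$ are not too small. So $D$ is optimal when $\epsilon$ is constant or the first term dominates. We add the bound $\Omega(n^{1-2/k}Kr/s^2)$ for sparse real sketches with nearly orthogonal rows, a class that contains ours. It is not a bound on arbitrary streaming algorithms.

**Other related work.** Random scaling of the frequencies comes from [2, 3], signed counters from [8], and the Taylor polynomial estimator from [11]. A different way of reducing bias, with a larger space bound, appears in [23]. Our analysis of the decoder adapts the expander arguments of [6] and the usual Lasso inequality [7]. Expanders were combined with the Lasso in [9] and used for low-risk sparse recovery in [13]. The lower bound uses Maurey's sampling method and the Gaussian instances of [4, 12, 18]. Related obstructions for sparse matrices appear in [14, 19].

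Section 2 presents the algorithm and states the results. Section 3 proves them, and Section 4 concludes.

## 2 An overview of the method

Constants may depend on $k$ and $c_0$. Write
$$\alpha=1-2/k,\qquad \lambda=\ln(1/\delta)\ge\ln n,\qquad R=\lceil r\rceil,\qquad q=\lceil\max(k,4/\alpha)\rceil .$$
We assume that $n$, and hence $K\ge\ln n$, exceeds a suitable constant. The constant $c$ is chosen small enough that the finitely many inequalities of the form $K^{O(1)}\le n^{\Omega(1)}$ used below all hold. *With very high probability* (w.v.h.p.) means with probability $1-O(\delta^2)$.

### 2.1 Organizing the counters

We use the following result of Siegel [20] (see also Thorup [21]). For all constants $a,\gamma>0$ there is a $\gamma'>0$ with this property. A fixed table of $O(n^\gamma)$ words, together with $O(n^\gamma)$ random words, defines a function from $[n^a]$ to strings of $O(\log n)$ bits. Its values are uniform and $n^{\gamma'}$-wise independent, and each is computed in $O(1)$ worst-case time. The fixed table encodes a graph with a unique-neighbour property, which can be checked by enumerating sets of keys.

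We take $\gamma=\alpha/2$. Every random function below is an independent instance of this construction, and so is $K^{2k+2}$-wise independent.

Let $m_0$ and $n_0$ be the least powers of two that are at least $n^{\alpha/8}$ and $n$, respectively.

**Lemma 1.** *There is a constant $\kappa$ such that, for every $s\le K$, there are functions $\Gamma_1,\dots,\Gamma_s:[N]\times[n_0]\to[m_0]$, stored in $O(n^{\alpha/2})$ words in total and each evaluated in $O(1)$ time, with the following properties.*

(a) *$\sum_i|\Gamma_i(I)|\ge(s-\kappa)|I|$ for every set $I$ of at most $K^2$ pairs.*

(b) *For all $i,l,w$, the fraction of $u\in[n_0]$ with $\Gamma_i(l,u)=w$ lies between $1/(2m_0)$ and $2/m_0$.*

We may assume $32\kappa\le s\le K$. Raising $s$ to $32\kappa$ costs a constant factor, and nothing is gained by taking $s$ above $32\kappa+\sqrt r$.

The table has $B$ buckets of $sm_0$ cells each, where $B$ is a power of two. The number $m=Bsm_0$ of cells is chosen between $C_*n^\alpha\mu$ and $2C_*n^\alpha\mu$, where $C_*$ is a large constant and
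$$\mu=K(1+R/s^2)+K^{2/k}\ln n\le 3K^2 .$$
In particular, $B\ge n^{\alpha/2}$ and $m\le n$.

Item $l$ receives a random bucket $\phi(l)$ and a random tag $u(l)\in[n_0]$. It occupies the $s$ cells
$$\big(\phi(l),\,i,\,\Gamma_i(l,u(l))\big),\qquad i=1,\dots,s.$$
We call this assignment the *placement*. Let $a_l$ be the unit vector with an entry $\pm1/\sqrt s$ in each of these cells, the signs being random. Let $A$ be the matrix with columns $a_l$. Let $A^{(0)},\dots,A^{(q)}$ have the same placement and independent signs.

The *sketch* of a vector $y$ consists of $Z=Ay$ and $Z^{(i)}=A^{(i)}y$ for $0\le i\le q$. Multiplied by $\sqrt s$, these are integer counters, and an update changes $O(s)$ of them.

### 2.2 Decoding a bucket

Given a threshold $t$, the decoder treats each bucket separately. Restricting $A$ and $Z$ to the bucket, it minimizes
$$\Phi(v)=\tfrac12\|Z-Av\|_2^2+2t\|v\|_1$$
to within an additive $t^2$. The gain over independent repetitions comes from the term $\rho/s$ in the next lemma.

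**Lemma 2.** *Let $\rho$ be an integer with $1\le\rho\le K^2/2$. Suppose that in some bucket $Z=A\bar y+\nu'+\nu''$, where $\bar y$ has at most $\rho$ nonzero entries, $\|A^T\nu'\|_\infty\le t$ and $\|\nu''\|_2^2\le\rho t^2$. If $\Phi(v)\le\Phi(\bar y)+t^2$, then $\|v-\bar y\|_2=O(t(\sqrt\rho+\rho/s))$.*

Let $C_1t$ denote this bound when $\rho=1$.

### 2.3 Estimating a smooth sum

Let $U$ be a guess for $\|f\|_k$. It is used only at query time. Define
$$T=UK^{-1/k},\qquad \sigma=U\sqrt{n^\alpha/m},\qquad t=C_0\sigma\sqrt{\ln n},\qquad \tau=\sigma/\lambda ,$$
where $C_0$ is a constant fixed in Lemma 8. Choosing $C_*$ last, we have
$$8(C_1+1)t\le T,\qquad \sigma\le TK^{-\alpha/2},\qquad \sigma\sqrt\lambda+t(\sqrt R+R/s)=O(\epsilon U).\tag{1}$$

Fix an even function $\chi$ with $q+1$ continuous derivatives that is $0$ on $[0,1]$, an increasing polynomial on $[1,2]$, and $1$ beyond $2$. For $W\ge2T$, put
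$$g_W(z)=|z|^k\big(\chi(z/T)-\chi(z/W)\big),\qquad \psi(z)=\min(|z|,W)\,\mathbf 1[|z|\ge T/2].$$

Write $g=g_W$. We estimate $\sum_l g(y_l)$ from the sketch of $y$ by adding up the following contributions of the buckets.

1. Decode the bucket to obtain $v$, and form $\sum_l g(v_l)$.
2. Choose an item $l$ of the bucket with the largest $|v_l|$. Compute $X_i=\langle a_l^{(i)},Z^{(i)}\rangle$ for $0\le i\le q$.
3. If $|X_i-v_l|\le(C_1+1)t$ for all $i$, replace the term $g(v_l)$ by
$$\Theta(X_0,\dots,X_q)=\sum_{j=0}^q\frac{g^{(j)}(X_0)}{j!}\prod_{i=1}^j(X_i-X_0).$$

Call item $l$ *big* if $|y_l|>\tau$, and *small* otherwise. The pair $(y,W)$ is *admissible* if at most $K^{2k+1}$ items are big and
$$\sum_{l\text{ small}}y_l^2=O(n^\alpha U^2),\qquad \sum_l\psi(y_l)^k=O(U^k).\tag{2}$$
The constants in (2) are those supplied by Lemma 4, and they depend only on $k$.

**Lemma 3.** *For a fixed admissible pair, the estimate is within $O(\epsilon U^k)$ of $\sum_lg_W(y_l)$, w.v.h.p.*

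### 2.4 The estimator for $F_k$

Let $J=\lceil(\log_2n)/k\rceil$. Each item receives a random level $j(l)\in\{0,\dots,J\}$. Level $j\ge1$ has probability between $(1-1/n)2^{-kj}$ and $2^{-kj}$. The alias method computes the level from one hash value in constant time. Put $f'_l=2^{j(l)}f_l$ if $j(l)\ge1$, and $f'_l=0$ otherwise.

**Lemma 4.** *Let $U\ge\|f\|_k$. Then $(f,U)$ is admissible. W.v.h.p., $(f',2T)$ is admissible and*
$$\Big|\sum_lg_U(f_l)+\sum_lg_{2T}(f'_l)-F_k\Big|=O(\epsilon U^k).$$

The algorithm maintains sketches of $f$ and $f'$. At query time it considers each power of two $U$ with $1\le U\le2n^{c_0}$. It estimates the two sums of Lemma 4 and adds them to obtain $Y_U$. It returns $Y_U$ for the largest $U$ with $Y_U\ge(U/4)^k$, or $0$ if there is no such $U$.

**Theorem 5.** *Fix $k>2$ and $c_0$. There is a $c>0$ such that the following holds whenever $0<\epsilon<1$, $\delta\le1/n$, $K\le n^c$ and $s\ge1$. Given a table of $O(n^{\alpha/2})$ words that does not depend on the stream, a one-pass algorithm returns $(1\pm\epsilon)F_k$ with probability at least $1-\delta$. It uses*
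$$O\Big(n^{1-2/k}\Big(K+K^{2/k}\log n+\frac{Kr}{s^2}\Big)\Big)$$
*words, has worst-case update time $O(s)$, and answers the query in time polynomial in $n$. The table can be found by exhaustive search within the same space.*

**Theorem 6.** *Fix $k>2$. There is a $c'>0$ such that the following holds whenever $\epsilon\le c'$, $K\le n^{c'}$ and $1\le s\le c'\sqrt r$. Let $A$ be a random real $m\times n$ matrix. Suppose that, for every $f\in\mathbb R^n$ with $1\le\|f\|_k\le n$, a decoder given $A$ and $Af$ returns $(1\pm\epsilon)F_k$ with probability at least $1-\delta$. Suppose also that, with probability at least $1/2$, every column of $A$ has at most $s$ nonzero entries and the nonzero rows $A_b$, scaled to unit length, satisfy*
$$\sum_{b\ne b'}\langle A_b,A_{b'}\rangle^2\le m/r.\tag{3}$$
*Then $m=\Omega(n^{1-2/k}Kr/s^2)$.*

## 3 Analysis

*Notation: tail bounds.* Let $p\ge4$ be even. If $X$ is a sum of $p$-wise independent variables in $[0,1]$, then by [5],
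$$\Pr\big[|X-\mathbf EX|\ge\Delta\big]\le8\big((p\,\mathbf EX+p^2)/\Delta^2\big)^{p/2}.\tag{4}$$
In particular, $|X-\mathbf EX|=O(\sqrt{\lambda\mathbf EX}+\lambda)$ with probability $1-O(\delta^3)$, given $O(\lambda)$-wise independence. For $p$-wise independent signs $x_i$, the inequalities of Khintchine and Markov give
$$\Pr\Big[\Big|\sum_ic_ix_i\Big|>e\sqrt p\,\|c\|_2\Big]\le e^{-p}.\tag{5}$$
We will condition on at most $K^3$ signs at a time. The remaining signs are then still $K^3$-wise independent, which suffices for every use of (5).

*Overview of the analysis.* Sections 3.1 and 3.2 prove Lemmas 1 and 2. Section 3.3 shows that only $O(R)$ buckets contain a collision of big items or unusually large noise. Section 3.4 bounds the error in those buckets by Lemma 2 and in the others by cancellation. Section 3.5 completes the proof of Theorem 5, and Section 3.6 proves Theorem 6.

### 3.1 The cell map

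*Proof (of Lemma 1).* Draw the values $\Gamma_i(l,u)$ from one hash function on triples $(i,l,u)$.

For a set of $j\le K^2$ pairs, the $sj$ values are independent. Exposed in order, each repeats an earlier value with the same $i$ with conditional probability at most $j/m_0$. The probability of at least $\kappa j$ repeats is therefore at most
$$(sj)^{\kappa j}(j/m_0)^{\kappa j}\le(K^5/m_0)^{\kappa j}\le m_0^{-\kappa j/2}.$$
Choose a constant integer $\kappa$ with $m_0^{\kappa/2}\ge4Nn_0$. A union bound shows that (a) fails with probability at most $\sum_{j\ge1}4^{-j}=1/3$.

For (b), the number of tags with $\Gamma_i(l,u)=w$ has mean $n_0/m_0\ge\sqrt n$. By (4) with a large constant $p$, it deviates by half its mean with probability $O(n^{-p/4})$. A union bound over $i,l,w$ gives failure probability $o(1)$.

Hence some seed satisfies both properties. We fix it as part of the table. Both properties can be checked by enumeration in $O(n^{\alpha/2})$ words. ∎

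### 3.2 Error of the decoder

*Proof (of Lemma 2).* Put $e=v-\bar y$. Sort the items of the bucket by decreasing $|e_l|$, and cut the list into consecutive blocks $I=I_0,I_1,\dots$ of size $\rho$, the last possibly shorter. For each cell $w$ occupied by $I$, let $l(w)$ be the first item that occupies it, and write
$$\sqrt s\,(Ae)_w=\pm e_{l(w)}+\xi_w .$$

For $l\in I$, let $n_l$ count the cells of $l$ that are occupied by an earlier item. By Lemma 1(a), the sum of $n_l$ over the first $j$ items is at most $\kappa j$. Summation by parts gives
$$\sum_{l\in I}n_l|e_l|^p\le\kappa\sum_{l\in I}|e_l|^p,\qquad p=1,2.$$

Apply Lemma 1(a) to $I\cup I_j$ for $j\ge1$. It shows that there are at most $2\kappa\rho$ incidences between items of $I_j$ and cells of $I$. Each item of $I_j$ has $|e_l|\le\|e_{I_{j-1}}\|_1/\rho$. Adding the contributions from inside and outside $I$, we get
$$\sum_w|\xi_w|\le3\kappa\|e\|_1 .$$

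At most $s\rho$ cells are involved, so by Cauchy–Schwarz,
$$s\sqrt\rho\,\|Ae\|_2\ge(s-\kappa)\|e_I\|_1-3\kappa\|e\|_1 .$$
This gives the first inequality below. The second follows from $(\pm x+\xi)^2\ge x^2-2|x||\xi|$ and $\|e\|_\infty\le\|e_I\|_2$:
$$\|e_I\|_1\le\sqrt\rho\,\|Ae\|_2+\frac{4\kappa}s\|e\|_1,\tag{6}$$
$$s\|Ae\|_2^2\ge(s-\kappa)\|e_I\|_2^2-6\kappa\|e_I\|_2\|e\|_1.\tag{7}$$

Now expand the assumption on $\Phi$:
$$\tfrac12\|Ae\|_2^2-\langle\nu'+\nu'',Ae\rangle+2t(\|v\|_1-\|\bar y\|_1)\le t^2 .$$
The inner product is at most $t\|e\|_1+t\sqrt\rho\,\|Ae\|_2$. Since $\bar y$ has at most $\rho$ nonzero entries, $\|v\|_1-\|\bar y\|_1\ge\|e\|_1-2\|e_I\|_1$. Using (6) and $s\ge32\kappa$, we obtain
$$\tfrac12\|Ae\|_2^2+\tfrac12t\|e\|_1\le t^2+5t\sqrt\rho\,\|Ae\|_2 .$$
Hence $\|Ae\|_2=O(t\sqrt\rho)$ and $\|e\|_1=O(t\rho)$.

By (7), $\|e_I\|_2=O(\|Ae\|_2+\|e\|_1/s)=O(t(\sqrt\rho+\rho/s))$. The entries outside $I$ have Euclidean norm at most $\|e\|_1/\sqrt\rho=O(t\sqrt\rho)$. ∎

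### 3.3 Collisions and noise

Fix an admissible pair $(y,W)$. Let $\bar y$ be the restriction of $y$ to the big items. Put $\nu=A(y-\bar y)$ and $\nu^{(i)}=A^{(i)}(y-\bar y)$.

**Lemma 7.** *W.v.h.p., the placement has two properties. In every cell, the sum of $y_l^2$ over the small items is $O(s\sigma^2)$. Only $O(R)$ big items share a bucket with another big item.*

*Proof.* By Lemma 1(b), an item occupies a given cell with probability at most $2s/m$. By (2), the sum in a cell has mean $O(s\sigma^2)$. Its terms are at most $\tau^2=\sigma^2/\lambda^2$. The first property follows from (4) and a union bound over the $m\le1/\delta$ cells.

The $L\le K^{2k+1}$ big items have independent buckets. The probability that some $j$ of them each land in the bucket of an earlier big item is at most $(L^2/B)^j\le n^{-\alpha j/4}$. Taking $j=\lceil8R/\alpha\rceil$ makes this at most $\delta^2$. ∎

Fix such a placement. For a fixed vector $w$, the inner product $\langle w,\nu\rangle$ is a linear form in the signs. By Lemma 7, its coefficient vector has norm $O(\sigma\|w\|_2)$. So (5) gives
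$$|\langle w,\nu\rangle|=O(\sigma\sqrt p\,\|w\|_2)\quad\text{with probability at least }1-e^{-p},\tag{8}$$
for $4\le p\le K^3$. The same holds for each $\nu^{(i)}$.

**Lemma 8.** *Let $P_I$ be the projection onto the span of the columns $a_l$, $l\in I$. If $C_0$ is large enough, then w.v.h.p.*
$$\|P_I\nu\|_2^2<Rt^2\quad\text{for all }I\subseteq[N]\text{ with }|I|\le R .$$
*The same holds for every pair $A^{(i)},\nu^{(i)}$.*

*Proof.* Fix $I$ and condition on the signs of its items. The items of $I$ contribute a vector of norm at most $R\tau\le\sigma$ to $\nu$. Apply (8) to the rest of $\nu$, with $w$ ranging over a $1/2$-net of the unit sphere of the span. Such a net has at most $5^R$ points.

The total number of pairs $(I,w)$ is at most $(5(N+1))^R=\delta^{-O(1)}$. Taking $p$ to be a large multiple of $\lambda$, we get $\|P_I\nu\|_2=O(\sigma\sqrt\lambda)$ for all $I$, w.v.h.p. Finally, $Rt^2\ge C_0^2\sigma^2\lambda$. ∎

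On this event we can split $\nu$ as Lemma 2 requires. Start with $I=\emptyset$. While some item has $|\langle a_l,\nu-P_I\nu\rangle|>t$, add it to $I$. Each step increases $\|P_I\nu\|_2^2$ by more than $t^2$, so the process stops with $|I|<R$. Put $\nu''=P_I\nu$ and $\nu'=\nu-\nu''$. Then
$$\|A^T\nu'\|_\infty\le t,\qquad\|\nu''\|_2^2<Rt^2,\tag{9}$$
and $\nu''$ vanishes outside the buckets of $I$.

### 3.4 Error of the smooth sum

*Proof (of Lemma 3).* The function $g$ is supported on $T\le|z|\le2W$, and $|g^{(j)}(z)|=O(|z|^{k-j})$ for $j\le q+1$.

For $z$ in this support and any real $x$, we have $|z|\le2\psi(x)+2|z-x|$. To see this, consider the cases $|x|<T/2$ and $|x|\ge T/2$. Since $t\le T$, it follows that for all $x$ and $z$,
$$t^{j-1}|g^{(j)}(z)|=O\big((\psi(x)+|z-x|)^{k-1}\big),\qquad1\le j\le q+1.\tag{10}$$
Also, because $2k-2\ge k$, (2) gives
$$\sum_l\psi(y_l)^{2k-2}=O(U^{2k-2}).\tag{11}$$
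Both $g$ and $\psi$ vanish at small frequencies, so they take the same values on $y$ and on $\bar y$.

Let $H$ be the set of items with $|y_l|\ge T/2$ that are the only big item in their bucket. It is determined by the placement, and $|H|=O(K)$ by (2). For $l\in H$,
$$\langle a_l^{(i)},Z^{(i)}\rangle=y_l+\eta_{i,l},\qquad\text{where }\eta_{i,l}=\langle a_l^{(i)},\nu^{(i)}\rangle .$$
The columns indexed by $H$ are orthonormal. By Lemma 8, for each $i$, the sum of $\eta_{i,l}^2$ over any $R$ items of $H$ is less than $Rt^2$.

Call a bucket *exceptional* if any of the following holds:

- it contains at least two big items;
- $\nu''$ is nonzero on it;
- it contains an item $l\in H$ with $|\eta_{i,l}|>t$ for some $i$.

There are $O(R)$ exceptional buckets.

*Exceptional buckets.* By Lemma 7 and (9), Lemma 2 applies to these buckets with parameters $\rho_b$ whose sum is $O(R)$. Their combined decoding error $e=v-\bar y$ therefore has norm $O(t(\sqrt R+R/s))$.

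Let $\hat e_l=|e_l|+t$ for the item chosen in step 2 of each such bucket, and $\hat e_l=|e_l|$ for the other items. By (1), $\|\hat e\|_2=O(\epsilon U)$.

By (10), the term of item $l$ differs from $g(y_l)$ by $O((\psi(y_l)+\hat e_l)^{k-1}\hat e_l)$. This also holds when step 3 replaces the term, since every $X_i$ is then within $O(t)$ of $v_l$. By Cauchy–Schwarz and (11), the total error in these buckets is
$$O\big(U^{k-1}\|\hat e\|_2+\|\hat e\|_2^k\big)=O(\epsilon U^k).$$

*Other buckets.* Here Lemma 2 gives $\|v-\bar y\|_2\le C_1t$.

Suppose the bucket contains no item of $H$. By (1), every $|v_l|$ is less than $T$, and so is $|X_0|$ if step 3 uses it. The estimated and true contributions are both zero.

Suppose it contains $l\in H$. Then step 2 chooses $l$, the test in step 3 succeeds, and all the other terms vanish. The contribution is $\Theta$ evaluated at $X_i=y_l+\eta_{i,l}$.

Let $H'\subseteq H$ consist of the items in non-exceptional buckets. It remains to bound the sum of $\Theta-g(y_l)$ over $H'$. The function $\Theta$ is affine in each of $X_1,\dots,X_q$. Replacing $X_q,\dots,X_1$ by $y_l$ in turn gives
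$$\Theta(X_0,\dots,X_q)=\Theta(X_0,y_l,\dots,y_l)+\sum_{i=1}^qc_{i,l}\,\eta_{i,l},\tag{12}$$
where
$$c_{i,l}=\sum_{j=i}^q\frac{g^{(j)}(X_0)}{j!}(y_l-X_0)^{j-i}\prod_{h=1}^{i-1}(X_h-X_0).$$

*The linear terms.* Define $c_{i,l}$ by this formula for every $l\in H$, but reset it to zero if one of $|\eta_{0,l}|,\dots,|\eta_{i-1,l}|$ exceeds $t$. This changes nothing on $H'$. By (10), $|c_{i,l}|=O(\psi(y_l)^{k-1})$. Hence the vector $c_i=(c_{i,l})_{l\in H}$ always has norm $O(U^{k-1})$.

Condition on $A^{(0)},\dots,A^{(i-1)}$ and on the signs of the items of $H$ in $A^{(i)}$. Then $w=\sum_{l\in H}c_{i,l}a_l^{(i)}$ is fixed, and the items of $H$ do not occur in $\nu^{(i)}$. By (8) and (1), w.v.h.p.,
$$\Big|\sum_{l\in H}c_{i,l}\eta_{i,l}\Big|=O(\sigma\sqrt\lambda\,U^{k-1})=O(\epsilon U^k).$$
Removing the $O(R)$ items of $H\setminus H'$ changes this sum by at most $\|c_i\|_2\cdot O(t\sqrt R)=O(\epsilon U^k)$.

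*The Taylor remainder.* The first term on the right of (12) is the degree-$q$ Taylor polynomial of $g$ at $X_0$, evaluated at $y_l$. Since $q+1\ge k$, it differs from $g(y_l)$ by
$$O\big(T^k(|\eta_{0,l}|/T)^{q+1}\big).$$

Let $j=\lceil\lambda\rceil$. We claim that, w.v.h.p., fewer than $j$ items of $H$ have $|\eta_{0,l}|>\sigma K^{\alpha/4}$. Condition on the signs of the items of $H$ in $A^{(0)}$. Consider the unit vectors $j^{-1/2}\sum\pm a_l^{(0)}$, where the sum runs over $j$ items of $H$. There are at most $(2|H|)^j\le K^{2j}$ of them. By (8) with $p=\lceil4j\ln K\rceil$, w.v.h.p. each has inner product $O(\sigma\sqrt{j\ln K})$ with $\nu^{(0)}$. This is less than $\sigma\sqrt j\,K^{\alpha/4}$, which proves the claim.

Each of these few items that lies in $H'$ has remainder $O(T^k)$, because $|\eta_{0,l}|\le t\le T$. By (1), every other item of $H'$ has remainder $O(T^kK^{-\alpha(q+1)/4})=O(T^k/K)$. The total is $O(\lambda T^k)=O(\epsilon^2U^k)$. ∎

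### 3.5 Scaling and the main theorem

*Proof (of Lemma 4).* Since $U/\tau=O(K^2)$, the vector $f$ has $O(K^{2k})$ big items. Hölder's inequality gives $\sum_lf_l^2\le n^\alpha U^2$, and $\sum_l\psi(f_l)^k\le F_k\le U^k$. So $(f,U)$ is admissible.

For any $\theta>0$, summing a geometric series gives $\Pr[|f'_l|\ge\theta]\le2|f_l|^k/\theta^k$. By (4), w.v.h.p. $f'$ has $O(K^{2k})$ big items, and $O(K)$ entries of absolute value at least $T/2$. The latter gives the second condition in (2) for $W=2T$.

Since $k>2$, we have $\mathbf E[(f'_l)^2]=O(f_l^2)$. Applying (4) to the small entries, whose squares are at most $\tau^2\le U^2/\lambda^2$, gives the first condition in (2).

Next, $g_U(f_l)=|f_l|^k\chi(f_l/T)$, and
$$2^{-kj}g_{2T}(2^jf_l)=|f_l|^k\big(\chi(2^jf_l/T)-\chi(2^{j-1}f_l/T)\big).$$
These terms telescope. So the two sums in the lemma have total expectation within $F_k/n$ of $\sum_l|f_l|^k\chi(2^Jf_l/T)$. This last sum differs from $F_k$ by at most $n(2T/2^J)^k=O(U^k/K)$.

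The random terms $g_{2T}(f'_l)$ lie in $[0,(4T)^k]$, and their sum has mean at most $KT^k$. By (4), the sum deviates from its mean by $O(\sqrt{\lambda K}\,T^k)=O(\epsilon U^k)$, w.v.h.p. ∎

*Proof (of Theorem 5).* By Lemmas 3 and 4, there is a constant $C$ such that
$$|Y_U-F_k|\le C\epsilon U^k$$
for all the guesses $U\ge\|f\|_k$, except with probability $O(\delta^2\log n)\le\delta$. We may assume $C\epsilon\le4^{-k}/2$.

If $f=0$, no guess qualifies and the output is $0$. Otherwise, let $U_0$ be the least power of two that is at least $\|f\|_k$. Then $F_k>(U_0/2)^k$, so $U_0$ qualifies. The selected guess $U\ge U_0$ satisfies $F_k\ge4^{-k}U^k/2$. Its error is therefore $O(\epsilon F_k)$. Dividing $\epsilon$ by a constant gives the stated accuracy.

The counters and hash functions occupy $O(m)$ words. An update evaluates $O(s)$ hash values and changes $O(s)$ counters.

It remains to implement the decoder. Minimize $\frac12\|Z-Av\|_2^2+2tw$ over the polytope $\|v\|_1\le w\le2^Jn^{c_0}$, which contains $(\bar y,\|\bar y\|_1)$. Since $t\ge n^{-O(1)}$, the Frank–Wolfe method [16] reaches error $t^2/2$ in polynomially many steps. Each step scans the domain once.

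The objective depends only on $(Av,w)$, which has $sm_0+1$ coordinates. By Carathéodory's theorem, each iterate can be stored as a combination of at most $sm_0+2$ vertices. Rounding to $O(\log n)$ bits after each step adds an arbitrarily small inverse-polynomial error. The workspace is $O((sm_0)^3)=O(n^\alpha)$ words, and it is reused from bucket to bucket. ∎

### 3.6 The lower bound

In this section $A$ is the matrix of Theorem 6, and $e_i$ is the $i$th standard basis vector. We may assume $m\le n/16$, since $n^\alpha Kr\le n$. Put $w=\lfloor r/40\rfloor$. For small $c'$, we have $w\ge128s^2$.

Let $\mathcal V$ be the set of vectors $v$ that have at most $w+1$ nonzero entries, all multiples of $n^{-3}$, and satisfy $1/2\le\|v\|_k\le1$. Then $|\mathcal V|\le n^{10w}\le e^{\lambda/4}$.

**Lemma 9.** *Suppose that $A$ has at most $s$ nonzero entries per column and satisfies (3). Let $P$ be the projection onto its row space. Then some $v\in\mathcal V$ has $\|Pv\|_2^2=O(s^2m/(nr))$.*

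*Proof.* Delete the zero rows and scale the others to unit length. Define
$$\ell_j=P_{jj}+m/n,\qquad h^i=A^TAe_i,\qquad S_i=\sum_j|h^i_j|\sqrt{\ell_j}.$$
Then $\sum_j\ell_j\le2m$ and $\sum_ih^i_i\le m$. Comparing eigenvalues and using (3),
$$\sum_i\|Pe_i-h^i\|_2^2=\|P-A^TA\|_F^2\le\|I-AA^T\|_F^2\le m/r .$$

Let $L_b$ be the sum of $\ell_j$ over the support of row $b$. By Cauchy–Schwarz, $S_i\le\sum_b|A_{bi}|\sqrt{L_b}$. Column $i$ has at most $s$ nonzero entries, so $S_i^2\le s\sum_bA_{bi}^2L_b$. Therefore
$$\sum_iS_i^2\le s\sum_bL_b\le2s^2m .$$

By Markov's inequality, there is an $i$ for which $h=h^i$ and $S=S_i$ satisfy
$$h_i\le4m/n,\qquad\|Pe_i-h\|_2^2\le4m/(nr),\qquad S^2\le8s^2m/n .$$

Consider the random vector that equals $\mathrm{sign}(h_j)\,Se_j/\sqrt{\ell_j}$ with probability $|h_j|\sqrt{\ell_j}/S$. (If $S=0$, use the zero vector.) Its mean is $h$. In the Euclidean norm whose square is $\|Px\|_2^2+(m/n)\|x\|_2^2$, its length is always $S$. Hence some average $\hat h$ of $w$ samples satisfies
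$$\|P(\hat h-h)\|_2^2+\frac mn\|\hat h-h\|_2^2\le\frac{S^2}w\le\frac{8s^2m}{nw}.$$

In particular, $\|\hat h-h\|_2\le1/4$. So $v=e_i-\hat h$ has $v_i\ge1/2$. Since $Ph=h$, we also have $\|Pv\|_2^2=O(s^2m/(nr))$. Divide $v$ by $\|v\|_k\ge1/2$, and round its entries toward zero to multiples of $n^{-3}$. Rounding moves the vector by at most $n^{-2}$, so the bound is preserved. ∎

*Proof (of Theorem 6).* Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and put $M=\mathbf E\|\xi\|_k=\Theta(n^{1/k})$. Fix $v\in\mathcal V$.

For small $c'$, the ratio $\epsilon M/\sqrt\lambda=\Theta(n^{1/k}/\sqrt K)$ exceeds any given constant. By Gaussian concentration, with probability at least $1-\delta$ both of the following hold: $\|\xi\|_k=(1\pm\epsilon)M$, and the restriction of $\xi$ to the support of $v$ has Euclidean norm at most $\epsilon M$. In that case, for $1\le\theta\le2$,
$$\|\xi+\theta Mv\|_k=M\big((1+\theta^k\|v\|_k^k)^{1/k}\pm3\epsilon\big).$$

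The main term has derivative in $\theta$ bounded below by a positive constant. So, for a large constant $C$, the decoder yields a test between $\theta=1$ and $\theta=1+C\epsilon$. The two error probabilities of this test, averaged over $A$, sum to at most $4\delta$.

For fixed $A$, the two sketches are Gaussian with the same covariance. Their Kullback–Leibler divergence is $d=(C\epsilon M\|Pv\|_2)^2/2$. By the Bretagnolle–Huber inequality [22], the error probabilities of any test sum to at least $e^{-d}/2$.

With probability at least $1/2$ over $A$, Lemma 9 supplies a $v\in\mathcal V$ with $d\le d_*$, where $d_*=O(\epsilon^2s^2m/(n^\alpha r))$. Summing the errors over $\mathcal V$ gives
$$4\delta|\mathcal V|\ge e^{-d_*}/4 .$$
Hence $d_*\ge3\lambda/4-\ln16\ge\lambda/2$, which is the stated bound on $m$. ∎

*Remark.* For $N=n$ and small $c$, our sketch belongs to the class covered by Theorem 6, with $O(s)$ nonzero entries per column. Its analysis applies unchanged to real vectors with $1\le\|f\|_k\le n$.

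To check (3), use Lemma 1(b) and (4): w.v.h.p., every row has $\Omega(sn/m)$ nonzero entries. After the rows are normalized, column $l$ has squared norm $O(\min(4^{j(l)}m/n,\,s))$. Averaged over the signs, the left side of (3) is at most the sum of the squares of these quantities. Let $\beta=\min(2,(k+2)/4)$, so that $1<\beta<k/2$. Then $\mathbf E\,4^{\beta j(l)}=O(1)$, and the sum has expectation $O(sn(m/n)^\beta)=o(m/r)$.

## 4 Conclusions

For $\delta\le1/n$ and $\epsilon^{-2}\ln(1/\delta)\le n^c$, and given a small precomputed table, $F_k$ can be estimated in the space of [12] with update time $O(\sqrt{\log_n(1/\delta)})$. Constant update time costs at most a further factor $O(\log_n(1/\delta))$ in space. The term that governs this trade-off is optimal for sparse real sketches with nearly orthogonal rows.

We have not removed the orthogonality assumption from the lower bound. It also remains open to construct the table efficiently, and to extend the algorithm beyond $K\le n^c$.
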